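\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\allowdisplaybreaks

\title{Dynamic Batching with a Finite Maximum Batch Size:
Two-Sided Closed-Form Bounds and a Uniform Approximation of the Mean Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GPU-based inference server can put only a limited number $K$ of jobs into one batch. Inoue's closed-form upper bound on the mean latency of such a server, and Takine's recent exact solution, both assume $K=\infty$. We remove this restriction for the model with Poisson arrivals, non-idling batching, and deterministic processing times that are affine in the batch size. We first give an elementary formula $\phi^{[K]}$, equal to Inoue's bound for $K=\infty$, and prove that the mean latency lies between $\frac23\phi^{[K]}$ and $\phi^{[K]}$ for every $K$ and every stable load. Neither constant can be improved. We then add an explicit correction term to the exact mean latency for $K=\infty$ and prove that the result has relative error $O(K^{-1/2})$, uniformly over all stable parameter values. For fixed processing-time parameters, the relative error is $O(K^{-1})$ uniformly up to the stability boundary.
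\end{abstract}

\section{Introduction}
\label{sec:intro}

Servers that run deep neural networks on GPUs group waiting requests into batches, because much of the cost of an execution is shared by all the jobs in it. The time needed for $b$ jobs is well described by an affine function $\alpha b+\tau_0$ \cite{Inoue}. The batch size is limited to some value $K$ by the device memory or by the configuration. This limit fixes the capacity $K/(\alpha K+\tau_0)$ of the server, so it matters most under heavy load.

Inoue \cite{Inoue} studied this system with Poisson arrivals and $K=\infty$. His main theorem is a closed-form upper bound on the mean latency. He observed numerically that the bound is also a good approximation for finite $K$ at moderate loads, and that it breaks down near the capacity. The model has since been applied to language-model inference \cite{Yang}, and the control of batch sizes has been studied through semi-Markov decision processes \cite{Xu}. Recently, Takine \cite{Takine} solved the model with $K=\infty$ exactly in terms of infinite products, allowing also random processing times. That solution rests on a branching structure which a finite $K$ destroys.

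For finite $K$, the mean latency can be computed by matrix-analytic algorithms \cite[Section 4.2]{Neuts}. Closed-form moment bounds are known for bulk-service queues whose service time does not depend on the batch size \cite{DJL}. Related bounds for polling systems with limited service follow from pseudo-conservation laws, which contain unknown boundary terms \cite{Everitt,FW}. For affine processing times and finite $K$, we know of no explicit formula whose relative accuracy is guaranteed at all loads.

This paper gives two such formulas for the deterministic affine model. Theorem~\ref{thm:bounds} shows that an elementary expression $\phi^{[K]}$ satisfies
\[
\tfrac23\phi^{[K]}\le \E[W]\le\phi^{[K]}
\]
for every $K\in\{1,2,\ldots,\infty\}$ and every stable load, where $W$ is the latency. The upper bound for $K=\infty$ is \cite[Theorem 2]{Inoue}. It follows in particular that Inoue's formula remains a valid bound, without any change, once $K$ reaches an explicit load-dependent threshold. Below that threshold, $\phi^{[K]}$ exceeds $\E[W]$ by at most the processing time of one full batch. Theorem~\ref{thm:approx} gives a second expression $\psi^{[K]}$, the sum of the exact value for $K=\infty$ and a confluent hypergeometric correction, such that
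\[
\bigl|\E[W]-\psi^{[K]}\bigr|\le C\,\frac{\sqrt{1+\lambda\tau_0}}{K}\,\E[W].
\]
Here $\lambda$ is any stable arrival rate, and $C$ is an absolute constant, which we do not evaluate.

Our starting point is a second-moment balance of the kind used in \cite{Kingman,Everitt,Inoue}. For finite $K$ it ties the variance of the batch size to the mean number of jobs left behind by a batch, and the mean latency depends on how a fixed total is split between the two. The worst split gives the upper bound. A third-moment inequality for the unused batch capacity restricts the split enough to give the factor $2/3$. To determine the split asymptotically, we use the generator-comparison form of Stein's method, developed for queues by Gurvich \cite{Gurvich} and by Braverman, Dai and Feng \cite{BDF}, and applied to a discrete-time queue by Feng and Shi \cite{FS}. The main work there is to make the estimates uniform in all parameters.

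Section~\ref{sec:model} specifies the model and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:numerical} evaluates the bounds for measured GPU parameters, and Section~\ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

Jobs arrive at a single server with an unlimited buffer as a Poisson process of rate $\lambda>0$. Whenever the server is free and $y\ge1$ jobs are present, it starts a batch made of the oldest $\min(y,K)$ of them, where $K\in\{1,2,\ldots,\infty\}$. The jobs of a batch leave together. The latency $W$ is the time that a job spends in the stationary system.

\begin{assumption}
\label{as:main}
A batch of size $b$ takes the deterministic time $\tau^{[b]}=\alpha b+\tau_0$, where $\alpha>0$ and $\tau_0\ge0$. The stability condition $\lambda(\alpha+\tau_0/K)<1$ holds.
\end{assumption}

Assumption~\ref{as:main} is in force everywhere except in Remark~\ref{rem:random}. We write
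\[
\rho=\lambda\alpha,\qquad \eps=1-\rho,\qquad \theta=\lambda\tau_0,\qquad
m_0=\frac{\theta}{\eps},\qquad \delta=\eps K-\theta>0 .
\]
Thus $\delta$ is the mean decrease in the number of jobs over a full batch. Two coefficients appear throughout:
\[
\gamma=\frac{1+2\rho}{1-\rho^2},\qquad \gamma_K=\frac{1}{1-\rho-\theta/K}.
\]
They satisfy
\begin{equation}
\gamma=\frac1\eps+\frac{\rho}{1-\rho^2},\qquad
\gamma_K=\frac1\eps+\frac{m_0}{\delta},
\label{eq:gammas}
\end{equation}
and $\gamma_K=K/\delta$ for finite $K$. A direct calculation shows that $\gamma_K-\gamma$ has the sign of $K_*-K$, where
\[
K_*=\frac{1+2\rho}{1-\rho}\cdot\frac{\tau_0}{\alpha}.
\]

\section{Queueing Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

Let $Y\ge1$ be the number of jobs in the system when a batch starts. The batch has size $B=\min(Y,K)$ and leaves $R=Y-B$ jobs waiting. Given $Y$, the number $A$ of arrivals during the batch is Poisson with mean $\Lambda=\rho B+\theta$. The numbers of jobs just after the batch ends and when the next batch starts are
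\[
X=R+A,\qquad Y'=\max(X,1).
\]
This defines an irreducible Markov chain. For small $t>0$, the ratio $\E[e^{tY'}\mid Y=y]/e^{ty}$ is finite for all $y$, and it is bounded by a constant less than one for large $y$. By the Foster--Lyapunov criterion, the chain has a stationary distribution with finite moments of all orders. From now on $Y$, and hence $Y'$, has this distribution. We put
\[
p=\Pr(X=0),\qquad m=\E[B],\qquad \nu=\theta+p,\qquad q=\frac{2\delta\,\E[R]}{m},
\]
with $q=0$ if $K=\infty$. For $x>0$, let $\sigma(x)=1-x+(\rho x+\theta)^2/x$ and
\begin{align}
F(x,g)&=\rho x+\theta+\frac{(\rho x+\theta)^2}{2x}+\frac{g-1}{2}\,\sigma(x)
\nonumber\\
&=\frac{g-1}{2}+\theta+\rho\theta g+\frac{g\theta^2}{2x}-\frac{(1-\rho^2)(g-\gamma)}{2}\,x .
\label{eq:F}
\end{align}

\begin{lemma}
\label{lem:mean}
We have $\eps m=\nu$ and
\begin{gather}
q+(1-\rho^2)\frac{\Var(B)}{m}=\sigma(m)\le1,
\label{eq:split}\\
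\lambda\E[W]=F(m,\gamma)+\frac{\gamma_K-\gamma}{2}\,q .
\label{eq:EW}
\end{gather}
In particular, $\lambda\E[W]$ lies between $F(m,\gamma)$ and $F(m,\gamma_K)$.
\end{lemma}

\begin{proof}
Let $a=\E[\Lambda]=\rho m+\theta$. From $\E[Y]=\E[X]+p$ we get $m=a+p$. This gives $\eps m=\nu$ and $\sigma(m)\le1$. If $R>0$, then $B=K$ and $\Lambda=K-\delta$. Hence $\E[Y^2]=\E[X^2]+p$ reduces to
\begin{equation}
(1-q)m=\E[B^2-\Lambda^2].
\label{eq:second}
\end{equation}
Since $\Var(\Lambda)=\rho^2\Var(B)$, this is the equality in (\ref{eq:split}).

The interval between two consecutive batch starts has mean length $(a+p)/\lambda=m/\lambda$. The integral of the number of jobs over this interval has mean $\E[Y\Lambda+\Lambda^2/2]/\lambda$. Little's law therefore gives
\[
m\lambda\E[W]=\E[R\Lambda]+ma+\frac{a^2}{2}+\Bigl(\rho+\frac{\rho^2}{2}\Bigr)\Var(B).
\]
Here $\E[R\Lambda]=mq(\gamma_K-1)/2$ and $\rho+\rho^2/2=(1-\rho^2)(\gamma-1)/2$. Eliminating $\Var(B)$ by (\ref{eq:split}) yields (\ref{eq:EW}). The last assertion follows from $0\le q\le\sigma(m)$.
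\end{proof}

We note two consequences. First, (\ref{eq:F}) and $\eps m=\nu$ give
\begin{equation}
F(m,\gamma)=\frac{3m_0}{2}+\frac{\gamma-1}{2}-\frac{\eps\gamma\theta}{2}\cdot\frac{p}{\theta+p}.
\label{eq:Fm}
\end{equation}
Second, $F(m,\cdot)$ is non-decreasing and $\gamma,\gamma_K\ge1/\eps$, so $m\ge1$ implies
\begin{equation}
\lambda\E[W]\ge F(m,1/\eps)\ge m_0+\frac{\rho}{2\eps}+\frac{\rho}{2}.
\label{eq:crude}
\end{equation}

For the rest of this subsection, let $K<\infty$. For real $y\ge0$ we define the drift $\mu(y)=\theta-\eps\min(y,K)$, and we abbreviate $\mu=\mu(Y)$. Then
\[
\mu=\Lambda-B=\eps(K-B)-\delta,\qquad \eps\Lambda=\theta-\rho\mu,\qquad \E[\mu]=-p .
\]
Let $Z=\E[X\mid Y]=Y+\mu$. The Poisson identity $\E[A\xi(A)\mid Y]=\Lambda\E[\xi(A+1)\mid Y]$ (see \cite{Chen}) gives, for any $\xi$ of polynomial growth,
\begin{equation}
\E[(X-Z)\xi(X)\mid Y]=\Lambda\,\E[\xi(X+1)-\xi(X)\mid Y].
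\label{eq:chen}
\end{equation}
Let $U=(K-X)^+$. If $\chi(0)=0$, then $U\chi(U)=(K-X)\chi(U)$, and (\ref{eq:chen}) becomes
\begin{equation}
\E[U\chi(U)\mid Y]=(K-Z)\E[\chi(U)\mid Y]+\Lambda\E[\chi(U)-\chi((U-1)^+)\mid Y].
\label{eq:chenU}
\end{equation}
We will use this with $K-Z=\delta+\rho(K-B)-R$ and $\Lambda=K-\delta-\rho(K-B)$.

\begin{lemma}
\label{lem:third}
Let $K<\infty$. Then $p\le\delta/(\eps K+\rho)$ and
\begin{equation}
(1-q)\nu=2\theta p+(1+\rho)\E[\mu^2].
\label{eq:1-q}
\end{equation}
Moreover, there is a real number $u$ with $u(u+\delta+1+\rho)\le2\theta$ such that
\begin{equation}
\E[\mu^2]=(\delta-\rho p)u+p(\rho\delta-2\eps\theta+\eps^2).
\label{eq:mu2}
\end{equation}
\end{lemma}

\begin{proof}
Equation (\ref{eq:1-q}) follows from (\ref{eq:second}) and $\eps(B^2-\Lambda^2)=-\mu(2\theta-(1+\rho)\mu)$.

Let $M_k=\E[U^k]$. Since $(K-Y')^+=U-\one_{\{X=0\}}$, we have
\begin{equation}
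M_1=\E[K-B]+p,\qquad M_2=\E[(K-B)^2]+(2K-1)p .
\label{eq:M12}
\end{equation}
Thus $\eps M_1=\delta-\rho p$, and $M_1\ge Kp>0$ gives the bound on $p$. Set $u=\eps M_2/M_1-\delta$. Expanding $\mu^2=(\eps(K-B)-\delta)^2$ and using (\ref{eq:M12}) gives (\ref{eq:mu2}).

Now take $\chi(x)=x(x+1)$ in (\ref{eq:chenU}) and drop the non-positive term containing $R$. This gives
\[
M_3+M_2\le\delta(M_2+M_1)+2(K-\delta)M_1+\rho\,\E[(K-B)U(U-1)].
\]
The variable $K-B$ is at most the value of $U$ in the preceding step of the stationary chain, and $x(x-1)$ is non-decreasing on $\{0,1,\ldots\}$. By the rearrangement inequality, the last expectation is at most $M_3-M_2$. Hence
\[
\eps M_3+(1+\rho-\delta)M_2\le(2K-\delta)M_1 .
\]
We insert $M_3\ge M_2^2/M_1$ and multiply by $\eps/M_1$. The result is $(u+\delta)(u+1+\rho)\le2\theta+(1+\rho)\delta$, which is the stated inequality for $u$.
\end{proof}

\subsection{Two-Sided Closed-Form Bounds}

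Let $\bar\gamma=\max(\gamma,\gamma_K)$, and define
\begin{equation}
\phi^{[K]}=
\begin{cases}
\displaystyle \alpha+\tau_0+\frac{\lambda(\alpha+\tau_0)^2}{2}\,\bar\gamma,
& \lambda(\alpha+\tau_0)\le1,\\[2ex]
\displaystyle \frac{3\tau_0}{2(1-\lambda\alpha)}+\frac{\bar\gamma-1}{2\lambda},
& \lambda(\alpha+\tau_0)>1 .
\end{cases}
\label{eq:phi}
\end{equation}
The function $\phi^{[\infty]}$ is the bound of \cite[Theorem 2]{Inoue}, and $\phi^{[K]}=\phi^{[\infty]}$ whenever $K\ge K_*$.

\begin{theorem}
\label{thm:bounds}
Under Assumption~\ref{as:main}, for every $K\in\{1,2,\ldots,\infty\}$,
\begin{equation}
\tfrac23\,\phi^{[K]}\le\E[W]\le\phi^{[K]} .
\label{eq:main}
\end{equation}
If $K\le K_*$, then also $\E[W]\ge\phi^{[K]}-\tau^{[K]}$. For each finite $K$, the infimum and supremum of $\E[W]/\phi^{[K]}$ over the admissible $(\lambda,\alpha,\tau_0)$ are $2/3$ and $1$.
\end{theorem}

\begin{proof}
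\emph{Upper bound.} Let $\rho_1=\rho+\theta$, so that $\rho_1\le1$ if and only if $m_0\le1$. We have $F(1,g)=\rho_1+g\rho_1^2/2$ and, for $\theta>0$, $F(m_0,g)=3m_0/2+(g-1)/2$. Thus $\lambda\phi^{[K]}=F(\max(1,m_0),\bar\gamma)$. By (\ref{eq:F}), $F(\cdot,\bar\gamma)$ is non-increasing. Since $m\ge\max(1,m_0)$, Lemma~\ref{lem:mean} gives
\begin{equation}
\lambda\E[W]\le F(m,\bar\gamma)\le\lambda\phi^{[K]}\le\frac{3m_0}{2}+\frac{\bar\gamma-1}{2}.
\label{eq:upper}
\end{equation}
For $\theta=0$ the last step is an equality, because then $\bar\gamma=\gamma$.

\emph{Additive bound.} Let $K\le K_*$, so that $\gamma_K\ge\gamma$. By Lemma~\ref{lem:mean}, (\ref{eq:F}) and $\Var(B)\le m(K-m)$,
\begin{align*}
\lambda\E[W]&=F(m,\gamma_K)-\frac{(1-\rho^2)(\gamma_K-\gamma)}{2}\cdot\frac{\Var(B)}{m}\\
&\ge F(K,\gamma_K)=\frac{\lambda\tau^{[K]}}{2}+\frac{\gamma_K-1}{2}.
\end{align*}
The claim follows from (\ref{eq:upper}) and $m_0=\rho m_0+\theta\le\lambda\tau^{[K]}$. The first line also shows that $\E[W]=\phi^{[1]}$ if $K=1\le K_*$. It therefore suffices to prove the lower bound in (\ref{eq:main}) in the following three cases.

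\emph{Case 1: $\gamma_K\le\gamma$.} Since $3(2-\rho)(1+\rho)-2(2+\rho)=\eps(2+3\rho)>0$, we have
\[
\frac{\gamma-1}{2}=\frac{\rho(2+\rho)}{2\eps(1+\rho)}\le\frac32\Bigl(\frac{\rho}{2\eps}+\frac\rho2\Bigr).
\]
The lower bound follows by comparing (\ref{eq:crude}) with (\ref{eq:upper}).

\emph{Case 2: $\gamma_K>\gamma$, $K\ge2$ and $\theta\le\eps$.} Here $\rho_1\le1$, $\gamma_K\le2/\eps$ and $\theta\le\eps\rho_1$. Since $\Lambda\ge\rho_1$, we have $p\le e^{-\rho-\theta}$. The function $\theta+e^{-\rho-\theta}$ increases with $\theta$, so $\eps m\le\eps+1/e<\eps+1/2$. Hence
\[
\theta^2(1-1/m)\le\frac{\eps^2\rho_1^2}{1+2\eps}\le\frac{\eps\rho_1^2}{3}.
\]
It follows that
\[
\lambda\E[W]\ge F(m,\gamma)=F(1,\gamma)-\frac{\gamma\theta^2}{2}\Bigl(1-\frac1m\Bigr)
\ge\rho_1+\frac{\gamma\rho_1^2(2+\rho)}{6}.
\]
Using $\rho_1\ge\rho_1^2$, we conclude that
\[
3\lambda\E[W]-2\lambda\phi^{[K]}
\ge\rho_1^2\Bigl(1+\frac{\gamma(2+\rho)}{2}-\frac2\eps\Bigr)
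=\frac{\rho\,\rho_1^2}{2(1-\rho^2)}>0 .
\]

\emph{Case 3: $\gamma_K>\gamma$, $K\ge2$ and $\theta>\eps$.} Here $K$ is finite. By (\ref{eq:EW}) and (\ref{eq:Fm}),
\[
3\lambda\E[W]-2\lambda\phi^{[K]}
=\frac{3m_0}{2}+\frac{\gamma-1}{2}-\frac{3\eps\gamma\theta p}{2\nu}-\frac{(2-3q)(\gamma_K-\gamma)}{2}.
\]
By (\ref{eq:gammas}) and $0\le q\le1$, the last fraction is at most $(1-q)m_0/\delta$. We multiply by $\delta\nu/m_0$ and use $\eps(\gamma-1)\ge3\rho/2$ and $\eps^2\gamma\le1-\rho^2$. It is then enough to prove
\begin{equation}
(1-q)\nu\le\delta\Bigl\{\frac{3\theta}{2}+\frac{3\rho}{4}+p\Bigl(\frac{3\rho^2}{2}+\frac{3\rho}{4\theta}\Bigr)\Bigr\}.
\label{eq:goal}
\end{equation}
Let $j=\theta-\eps>0$. Since $K\ge2$, we have $1+\rho-\delta\le\min(2,j+2\rho)$. If the number $u$ in Lemma~\ref{lem:third} is non-negative, then
\[
(1+\rho)u-\theta\le\frac{u(1+\rho-\delta-u)}{2}\le\frac{((1+\rho-\delta)^+)^2}{8}\le\frac j4+\frac\rho2 .
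\]
The resulting bound on $(1+\rho)u$ is trivial if $u<0$. Lemma~\ref{lem:third} now gives
\begin{equation}
(1-q)\nu\le(\delta-\rho p)\Bigl(\theta+\frac j4+\frac\rho2\Bigr)
+p\bigl\{2\rho^2\theta+(1+\rho)(\rho\delta+\eps^2)\bigr\}.
\label{eq:have}
\end{equation}
The right-hand side of (\ref{eq:goal}) minus that of (\ref{eq:have}) is an affine function of $p$, and it is positive at $p=0$. It remains to check it at the largest possible value $p=\delta/(\eps K+\rho)$. Using $\eps K=\theta+\delta$, we find that it there equals $p$ times
\[
\eps^2\Bigl(\frac K2-1\Bigr)
+\delta\Bigl[\frac j4+\frac{\rho^2}{2}+\frac{3\rho}{4}\Bigl(\frac1\theta-1\Bigr)\Bigr]
+\Bigl[\frac{\theta(j-\rho)}{4}+\rho\eps(2\theta-\eps)+\frac{3\rho^2}{4}\Bigr].
\]
The first term is non-negative. If $\theta\le1$, the first square bracket is positive, and the second is at least $\theta\rho(-1/4+\eps+3\rho/4)>0$. If $\theta>1$, then $j\ge\rho\theta>\rho$. So the second bracket is positive, and the first is at least $\rho(\theta+3/\theta-3)/4>0$. This proves (\ref{eq:goal}).

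\emph{Sharpness.} As $\lambda\to0$, we have $\phi^{[K]}\to\tau^{[1]}$, while $\E[W]\ge\tau^{[1]}$. So the supremum is $1$. Next let $\tau_0=0$ and $\rho\to1$, with $K$ finite. By (\ref{eq:second}), $1-q\le(1-\rho^2)K\to0$. Hence $\eps\lambda\E[W]\to1/2$ by (\ref{eq:EW}), whereas $\eps\lambda\phi^{[K]}\to3/4$.
\end{proof}

\begin{remark}
Fix $K<\infty$, $\alpha$ and $\tau_0>0$, and let $\lambda\uparrow K/\tau^{[K]}$. Then $\gamma_K\to\infty$ while $\gamma$ stays bounded. The additive bound eventually applies, so $\E[W]/\phi^{[K]}\to1$. In contrast, $\E[W]/\phi^{[\infty]}\to\infty$.
\end{remark}

\begin{remark}
\label{rem:random}
The upper bound extends to random processing times. Let $K<\infty$, keep the stability condition, and suppose that a batch of size $b$ takes an independent time with mean $\tau^{[b]}$, finite third moment, and variance $v(b)\le v_1b+v_0$, where $v_0,v_1\ge0$. Then $\E[Y^2]<\infty$, by the Lyapunov function $y^3$. Put $\zeta=\lambda^2\E[v(B)]/m$. In the proof of Lemma~\ref{lem:mean}, the equality in (\ref{eq:split}) holds with $\sigma(m)+\zeta$ in place of $\sigma(m)$, and Little's law adds $\zeta/2$ to $\lambda\E[W]$. Hence $\lambda\E[W]\le F(m,\bar\gamma)+\bar\gamma\zeta/2$, and
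\[
\E[W]\le\phi^{[K]}+\frac{\lambda\bar\gamma}{2}\Bigl(v_1+\frac{v_0}{\max(1,m_0)}\Bigr).
\]
\end{remark}

\subsection{An Approximation with Uniformly Vanishing Relative Error}

By (\ref{eq:EW}) and (\ref{eq:Fm}), the mean latency is determined by $q$ and $p$. We now estimate both for $K<\infty$. Our approximation of $q$ is
\begin{equation}
q_K=\Bigl(1+2\delta\int_0^1(1-t)^{2\theta}e^{2\eps Kt}\,\dd t\Bigr)^{-1}
=\frac{1+2\theta}{{}_1F_1(2;2+2\theta;2\eps K)},
\label{eq:qK}
\end{equation}
where ${}_1F_1$ is Kummer's function. This choice is suggested by the diffusion with drift $\mu(y)$ and infinitesimal variance $\min(y,K)$, although no diffusion limit is used in the proofs.

We write $x\lesssim y$ if $x\le Cy$ with a constant $C$ that does not depend on $(\lambda,\alpha,\tau_0,K)$ or on the state. We also set
\[
s=\sqrt{1+\theta},\qquad \eta=\min\Bigl(1,\frac{s^2}{\eps K}\Bigr),\qquad
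\omega(y)=1+\frac{|\mu(y)|}{s},\qquad \omega=\omega(Y).
\]

Consider the function
\[
G(y)=y\int_0^1(1-t)^{2\theta}e^{2\eps yt}\,\dd t
=\sum_{n=0}^\infty\frac{(2\eps)^ny^{n+1}}{(2\theta+1)\cdots(2\theta+n+1)} .
\]
Comparing coefficients shows that
\begin{gather}
yG'(y)+2(\theta-\eps y)G(y)=y,
\label{eq:ode}\\
(1+2\theta)G'(y)={}_1F_1(2;2+2\theta;2\eps y)=\E[e^{2\eps yT}],
\label{eq:beta}
\end{gather}
where $T$ has the beta distribution with parameters $(2,2\theta)$, and $T=1$ if $\theta=0$. In particular, both expressions in (\ref{eq:qK}) equal $1/G'(K)$. Let $h(y)=q_KG'(\min(y,K))$. Derivatives of $h$ are taken on $[0,K]$ only, and are one-sided at the endpoints.

\begin{lemma}
\label{lem:h}
For $k=0,1,2$, the function $h^{(k)}$ is non-negative and non-decreasing on $[0,K]$, and $h^{(k)}(y)\lesssim\eta\,(\eps/s)^k\omega(y)^{k+1}$ there.
\end{lemma}

\begin{proof}
The first assertion follows from (\ref{eq:beta}). Since $\E[T]=1/s^2$, we have $h(0)=1/\E[e^{2\eps KT}]\le s^2/(2\eps K)$. Convexity and $h(K)=1$ give $h(y)\le\min(1,h(0)+y/K)$. As $\eps y\le s^2\omega(y)$, this proves the case $k=0$.

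For all $y>0$, let $\ell_1=G''/G'$, $\ell_2=G'''/G'$ and $\tilde\omega=1+|\theta-\eps y|/s$. By (\ref{eq:beta}), $\ell_1$ and $\ell_2$ are the first two moments of $2\eps T$ under an exponentially tilted law. So they are non-decreasing in $y$, and $\ell_1^2\le\ell_2$. Differentiating (\ref{eq:ode}) twice gives $y\ell_2+2(1+\theta-\eps y)\ell_1=4\eps$. Therefore
\[
(y\ell_1)^2\le y^2\ell_2\le4\eps y+2|\theta-\eps y|\,y\ell_1\le4s^2\tilde\omega+2s\tilde\omega\,y\ell_1 .
\]
It follows that $y^k\ell_k\lesssim(s\tilde\omega)^k$ for $k=1,2$. Thus $\ell_k\lesssim(\eps\tilde\omega/s)^k$ for $y\ge s^2/\eps$. By monotonicity, the same holds for smaller $y$, because $\tilde\omega\le2$ at $y=s^2/\eps$. On $[0,K]$ we have $h^{(k)}=\ell_kh$ and $\tilde\omega=\omega(y)$, which completes the proof.
\end{proof}

The approximation errors will be expressed through
\[
I=\one_{\{Y<K\}},\qquad S=\theta I+s|\mu|+\mu^2,\qquad J=I(X-K)^++(1-I)U .
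\]
The variable $J$ is the overshoot when the step from $Y$ to $X$ crosses the level $K$.

\begin{lemma}
\label{lem:moments}
The following estimates hold.
\begin{itemize}
\item[(a)] $\E[S]\lesssim\min(\nu,s\delta)$.
\item[(b)] $\E[S\omega^5]\lesssim\E[S]$.
\item[(c)] $\E[J^3]\le(\delta^2+4K)\,\delta\Pr(Y\ge K)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_k=\E[|\mu|^k]$, and note that $p\le d_1$.

(a) By (\ref{eq:1-q}), $d_2\le\nu$. Hence $d_1\le\sqrt\nu$, and also $d_1\le\theta+\eps m\le2\nu$. Using the first bound for $\theta>1$ and the second for $\theta\le1$, we get $sd_1\lesssim\nu$. Thus $\E[S]\lesssim\nu$. Since $\nu\le s^2$, it remains to prove $\E[S]\lesssim s\delta$ when $\delta<s$.

From $\mu\ge-\delta$ and $\E[\mu]\le0$ we get $d_1\le2\delta$. In (\ref{eq:mu2}) we have $u\le\sqrt{2\theta}$ and $\eps Kp\le\delta$, so $d_2\lesssim s\delta$. To bound $\theta\E[I]$, take $\chi(x)=x$ in (\ref{eq:chenU}):
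\[
\E[U^2\mid Y]=(K-Z)\E[U\mid Y]+\Lambda\Pr(X<K\mid Y).
\]
On $\{Y<K\}$ we have $\E[U\mid Y]\ge K-Z\ge\rho(K-B)$, and $X$ is Poisson with mean $\Lambda<K$. Hence $\Pr(X<K\mid Y)\ge c_0$ there, where $c_0=\inf_{n\ge1}\Pr(\mathrm{Poisson}(n)<n)$ is positive by the central limit theorem. So $M_2\ge\rho^2\E[(K-B)^2]+c_0\E[\Lambda I]$. With (\ref{eq:M12}) and $1-\rho^2\le2\eps$, this gives
\[
c_0\E[\eps\Lambda I]\le2\E[(\mu+\delta)^2]+2\eps Kp\le2d_2+2\delta^2+2\delta\lesssim s\delta .
\]
Finally, $\theta\le\eps\Lambda+|\mu|$ yields $\theta\E[I]\lesssim s\delta$.

(b) We show by induction that $d_k\lesssim s^{k-2}\E[S]$ for $1\le k\le7$. For $k=1,2$, this holds by the definition of $S$. For $k\ge3$, let $\xi(y)=-\mu(y)|\mu(y)|^{k-2}$, which is non-decreasing, and let $\Xi(y)=\int_0^y\xi(t)\,\dd t$. The function $\mu(\cdot)$ is $1$-Lipschitz. So for $0\le t<1$, the number $\mu(Y+t\mu)$ has the sign of $\mu$ and modulus at least $(1-t)|\mu|$. Consequently,
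\[
\Xi(Y)-\Xi(Z)\ge|\mu|^k/k .
\]
Stationarity gives $\E[\Xi(Y)]=\E[\Xi(X)]+p\,\Xi(1)$, where $\Xi(1)\le1$. Convexity gives $\Xi(X)-\Xi(Z)\le(X-Z)\xi(X)$. By (\ref{eq:chen}), therefore,
\[
d_k/k\le p+\E[\Lambda(\xi(X+1)-\xi(X))].
\]
Since $Y'\in[X,X+1]$, we have $\xi(X+1)-\xi(X)\lesssim\eps(|\mu(Y')|^{k-2}+1)\one_{\{X<K\}}$. Using $\eps\Lambda\le\theta+|\mu|$ and H\"older's inequality, we obtain
\[
d_k\lesssim\theta d_{k-2}+d_{k-1}+d_1+\theta\Pr(X<K).
\]
The last term is at most $\E[S]$. Indeed, it equals $\theta\E[I]$ if $K\ge2$, and it equals $\theta p\le d_1$ if $K=1$. This completes the induction. Now
\[
\E[S\omega^5]\lesssim\E[S]+s^{-5}(\theta d_5+sd_6+d_7)\lesssim\E[S].
\]

(c) We have $(Y'-K)^+-(Y-K)^+=(1-I)(X-Y)+J$. Taking expectations gives $\E[J]=\delta\Pr(Y\ge K)$. It thus suffices to prove $\E[J^3\mid Y]\le(\delta^2+4K)\E[J\mid Y]$.

On $\{Y\ge K\}$, (\ref{eq:chenU}) with $\chi(x)=x^2$ gives $\E[J^3\mid Y]\le\E[\delta J^2+2KJ\mid Y]$. The claim then follows from $2\delta J^2\le J^3+\delta^2J$. On $\{Y<K\}$, we have $X=A$ and $Z=\Lambda<K$. So (\ref{eq:chen}) with $\xi(x)=((x-K)^+)^2$ gives
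\[
\E[J^3\mid Y]\le2K\E[J\mid Y]+\Lambda\Pr(A\ge K\mid Y).
\]
The last term equals $\E[A\one_{\{A>K\}}\mid Y]$, which is at most $(K+1)\E[J\mid Y]$.
\end{proof}

\begin{lemma}
\label{lem:q}
We have $|q-q_K|\lesssim s\min(s,\delta)/K$.
\end{lemma}

\begin{proof}
Define $f$ on $[0,\infty)$ by $f(0)=0$ and
\[
f'(y)=2q_KG(\min(y,K))+2(y-K)^+ .
\]
Then $f'(0)=0$ and $f''=2h$. By (\ref{eq:ode}), $\mu f'(Y)+Bh(Y)=q_KB-2\delta R$, so that
\begin{equation}
\E[\mu f'(Y)+Bh(Y)]=m(q_K-q).
\label{eq:stein}
\end{equation}

Let $D=X-Y=A-B$ and $\hat Y=\min(Y+|D|,K)$. For $t$ between $Y$ and $X$, the monotonicity in Lemma~\ref{lem:h} gives
\begin{align*}
|h(t)-h(Y)-h'(Y)(t-Y)|&\le D^2h''(\hat Y)+h'(K)(t-K)^+ &&\text{if } Y<K,\\
|h(t)-h(Y)|&\le h'(K)(K-t)^+ &&\text{if } Y\ge K.
\end{align*}
We insert these bounds into Taylor's formula
\[
f(X)-f(Y)=Df'(Y)+D^2h(Y)+2\int_Y^X(X-t)(h(t)-h(Y))\,\dd t
\]
and take expectations. Stationarity gives $\E[f(X)-f(Y)]=-pf(1)$. The first three moments of $D$ given $Y$ are $\mu$, $B+\mu+\mu^2$ and $\Lambda+3\Lambda\mu+\mu^3$. By (\ref{eq:stein}), we get $m|q-q_K|\le T_1+\cdots+T_5$, where
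\begin{gather*}
T_1=pf(1),\qquad T_2=\E[(|\mu|+\mu^2)h(Y)],\qquad
T_3=\E[I\,|\Lambda+3\Lambda\mu+\mu^3|\,h'(Y)],\\
T_4=\E[ID^4h''(\hat Y)],\qquad T_5=h'(K)\E[J^3].
\end{gather*}
We use Lemma~\ref{lem:h} to show that each $T_i\lesssim\eta\E[S\omega^5]$.

Since $f(1)\le h(1)\lesssim\eta s$, we have $T_1\lesssim\eta s\E[|\mu|]\le\eta\E[S]$. Also $T_2\lesssim\eta\E[S\omega]$.

On $\{Y<K\}$, we have $\eps\Lambda\le\theta+|\mu|\le\min(S,s^2\omega^2)$ and $1+|\mu|\le s\omega$. Hence $\eps|\Lambda+3\Lambda\mu+\mu^3|\lesssim Ss\omega$, and $T_3\lesssim\eta\E[S\omega^3]$.

For $k=4,7$, Rosenthal's inequality for the Poisson distribution gives $\E[|A-\Lambda|^k\mid Y]\lesssim\Lambda+\Lambda^{k/2}$. So on $\{Y<K\}$,
\[
\eps^{k/2}\E[|D|^k\mid Y]\lesssim|\mu|^k+\eps\Lambda+(\eps\Lambda)^{k/2}\lesssim S(s\omega)^{k-2}.
\]
Since $\omega(\hat Y)\le\omega+\sqrt\eps\,|D|/s$, it follows that
\[
T_4\lesssim\eta\,\E\bigl[I\bigl(\omega^3\eps^2D^4/s^2+\eps^{7/2}|D|^7/s^5\bigr)\bigr]\lesssim\eta\E[S\omega^5].
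\]

Finally, $\eps(\delta^2+4K)\le\delta^2+4(\theta+\delta)\lesssim s^2\omega(K)^2$, and $S\ge s\delta$ on $\{Y\ge K\}$. Lemma~\ref{lem:moments}(c) then gives
\[
T_5\lesssim\eta s\delta\,\omega(K)^4\Pr(Y\ge K)\le\eta\E[S\omega^4].
\]

By Lemma~\ref{lem:moments}(a), (b) and $m=\nu/\eps$, we arrive at
\[
|q-q_K|\lesssim\min\Bigl(\eps,\frac{s^2}{K}\Bigr)\min\Bigl(1,\frac{s\delta}{\nu}\Bigr).
\]
The right-hand side is at most $s^2/K$. It is also at most $2s\delta/K$, because $\eps=(\theta+\delta)/K$ and $\theta\le\nu$.
\end{proof}

We turn to $p$. Let $x_0=1$ and $x_{n+1}=1-e^{-\rho x_n}$, so that $0<x_{n+1}\le\rho x_n$. Define
\[
\Pi_n=\exp\Bigl(-\theta\sum_{i=0}^{n-1}x_i\Bigr),\qquad
p_\infty=\frac{\Pi_\infty}{\sum_{n=0}^\infty x_n\Pi_n}.
\]
Takine \cite[Theorem 4 and Section 4]{Takine} showed that $p=p_\infty$ when $K=\infty$. By (\ref{eq:Fm}), the mean latency in that case is
\begin{equation}
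w_\infty=\frac{3\tau_0}{2\eps}+\frac{\gamma-1}{2\lambda}-\frac{\eps\gamma\tau_0}{2}\cdot\frac{p_\infty}{\theta+p_\infty}.
\label{eq:winf}
\end{equation}
The next proof uses the generating-function iteration of \cite{Takine}, with an additional term for the jobs left behind.

\begin{lemma}
\label{lem:p}
For $K<\infty$, the difference $\Delta=F(m,\gamma)-\lambda w_\infty$ satisfies $0\le\Delta\le m_0/K$.
\end{lemma}

\begin{proof}
Let $P(z)=\E[z^X]$ and $z_n=1-x_n$. Then $\E[z^Y]=P(z)-p(1-z)$, and
\[
P(z_n)=e^{-\theta x_n}\E[z_n^Rz_{n+1}^B]=e^{-\theta x_n}\bigl(P(z_{n+1})-px_{n+1}-r_n\bigr),
\]
where
\[
0\le r_n=z_{n+1}^K\E[z_{n+1}^R-z_n^R]\le e^{-\rho Kx_n}(x_n-x_{n+1})\E[R].
\]
We multiply by $\Pi_n$ and sum over $n$. Since $P(z_0)=p$ and $P(z_n)\to1$, this gives
\[
(p_\infty-p)\sum_{n=0}^\infty x_n\Pi_n=\sum_{n=0}^\infty\Pi_{n+1}r_n .
\]
The sum on the left is at least one. Using $\Pi_{n+1}\le e^{-\theta x_n}$ and $\rho K+\theta=K-\delta$, we obtain
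\[
0\le p_\infty-p\le\E[R]\int_0^1e^{-(K-\delta)t}\,\dd t\le\frac{m}{2\delta\max(1,K-\delta)},
\]
where the last step uses $q\le1$. By (\ref{eq:Fm}) and (\ref{eq:winf}),
\[
\Delta=\frac{\eps\gamma\theta}{2}\Bigl(\frac{p_\infty}{\theta+p_\infty}-\frac{p}{\theta+p}\Bigr)\ge0,
\]
and $\eps\gamma\le2$. If $\delta\ge1$, then $2\delta\max(1,K-\delta)\ge K$, so $\Delta\le m_0(p_\infty-p)/m\le m_0/K$. If $\delta<1$, then $\eps K<1+\theta$, so $\Delta\le\theta/(1+\theta)\le m_0/K$.
\end{proof}

Our second formula is
\begin{equation}
\psi^{[K]}=w_\infty+\frac{q_K}{2\lambda}\Bigl(\frac{1}{1-\rho-\theta/K}-\frac{1+2\rho}{1-\rho^2}\Bigr).
\label{eq:psi}
\end{equation}

\begin{theorem}
\label{thm:approx}
There is an absolute constant $C$ such that, for every finite $K$ and all $(\lambda,\alpha,\tau_0)$ satisfying Assumption~\ref{as:main},
\[
\frac{|\E[W]-\psi^{[K]}|}{\E[W]}\le C\,\frac{\sqrt{1+\lambda\tau_0}}{K}
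\le C\min\Bigl(\sqrt{\frac2K},\ \frac{\sqrt{1+\tau_0/\alpha}}{K}\Bigr).
\]
The supremum of the left-hand side over these $(\lambda,\alpha,\tau_0)$ is of exact order $K^{-1/2}$ as $K\to\infty$.
\end{theorem}

\begin{proof}
By (\ref{eq:EW}),
\begin{equation}
\lambda(\E[W]-\psi^{[K]})=\Delta+\tfrac12(\gamma_K-\gamma)(q-q_K).
\label{eq:error}
\end{equation}
From (\ref{eq:gammas}) we have $|\gamma_K-\gamma|\le m_0/\delta+\rho/\eps$. Lemmas~\ref{lem:q} and~\ref{lem:p} therefore give
\[
\lambda|\E[W]-\psi^{[K]}|\lesssim\frac{sm_0+\rho s^2/\eps}{K}.
\]
By (\ref{eq:crude}), $m_0\le\lambda\E[W]$ and $\rho s^2/\eps\le\rho/\eps+m_0\le2\lambda\E[W]$. This proves the first inequality. The second follows from $\theta<K$ and $\theta\le\tau_0/\alpha$.

For the last assertion, fix $\beta>0$ and take $\lambda=1$, $\alpha=1/K$ and $\tau_0=K-1-\beta\sqrt K$ for large $K$. Then $\delta=\beta\sqrt K$, $m\sim K$ and $\gamma_K-\gamma\sim\sqrt K/\beta$. We have $\E[R]=\E[(X-K)^+]$, and $X$ is stochastically larger than a Poisson variable with mean $\theta$. With $N$ standard normal, the central limit theorem gives
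\[
\liminf_{K\to\infty}q\ge2\beta\,\E[(N-\beta)^+].
\]
Substituting $t=x/\sqrt K$ in (\ref{eq:qK}) and applying Fatou's lemma, we get
\[
\liminf_{K\to\infty}\frac1{q_K}\ge2\beta\int_0^\infty e^{2\beta x-x^2}\,\dd x\ge\sqrt\pi\,\beta e^{\beta^2}.
\]
Since $\log\E[(N-\beta)^+]\sim-\beta^2/2$ as $\beta\to\infty$, we can choose $\beta$ so that $\liminf(q-q_K)>0$. As $\Delta\ge0$, (\ref{eq:error}) is then at least a positive multiple of $\sqrt K$ for large $K$. On the other hand, $\E[W]=O(K)$ by Theorem~\ref{thm:bounds}.
\end{proof}

\begin{remark}
The series for $p_\infty$ can be avoided by using $\phi^{[\infty]}$ in place of $w_\infty$ in (\ref{eq:psi}). By (\ref{eq:upper}), (\ref{eq:winf}), $\eps\gamma\le3/2$ and $p_\infty\le e^{-\theta}$, this increases the value by at most $\frac34\tau_0e^{-\lambda\tau_0}$.
\end{remark}

\begin{corollary}
\label{cor:limit}
Fix $\alpha$ and $\tau_0$, and let $c=\tau_0/\alpha$. If $\rho\to1$ and $(1-\rho)K\to\kappa\in(c,\infty)$, then
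\[
\frac{\E[W]}{w_\infty}\to1+\frac{3c-\kappa}{3(\kappa-c)\,{}_1F_1(2;2+2c;2\kappa)} .
\]
\end{corollary}

\begin{proof}
We have $\theta\to c$, $\eps\lambda w_\infty\to3(1+2c)/4$ and $\eps(\gamma_K-\gamma)/2\to(3c-\kappa)/(4(\kappa-c))$. The claim follows from (\ref{eq:qK}) and Theorem~\ref{thm:approx}.
\end{proof}

In this regime, a limit on the batch size raises the mean latency if $\kappa<3\tau_0/\alpha$, but lowers it if $\kappa>3\tau_0/\alpha$.

\section{Numerical Evaluation}
\label{sec:numerical}

We evaluate the bounds of Theorem~\ref{thm:bounds} for $K=64$ with the parameters fitted in \cite{Inoue} to ResNet-50 on a Tesla V100, namely $\alpha=0.1438$ ms and $\tau_0=1.8874$ ms. No new measurements or simulations are involved.

The condition $K\ge K_*$ is equivalent to $\rho\le(K\alpha-\tau_0)/(K\alpha+2\tau_0)$. Hence Inoue's formula is a proven upper bound for this server up to $\rho\simeq0.564$, while the server is stable up to $\rho\simeq0.8298$. Table~\ref{tab:v100} shows that $\phi^{[64]}$ stays close to $\phi^{[\infty]}$ well beyond the first threshold, which agrees with the observations in \cite{Inoue}. At $\rho=0.829$, however, the mean latency is provably more than five times $\phi^{[\infty]}$.

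\begin{table}[ht]
\centering
\caption{Values of the bounds in milliseconds ($K=64$).}
\label{tab:v100}
\begin{tabular}{|c|c|c|c|}
\hline
$\rho$ & $\phi^{[\infty]}$ & Lower bound of Theorem~\ref{thm:bounds} & Upper bound $\phi^{[64]}$\\
\hline
0.500 & 5.90 & 3.93 & 5.90\\
0.800 & 14.71 & 11.04 & 16.57\\
0.820 & 16.35 & 15.37 & 23.05\\
0.829 & 17.21 & 93.16 & 104.26\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

For dynamic batching with Poisson arrivals and deterministic affine processing times, we extended Inoue's latency bound to every maximum batch size $K$. The extended bound overestimates the mean latency by a factor of at most $3/2$, and this factor is sharp. We also found an explicit correction to the exact value for $K=\infty$ whose worst-case relative error, over all stable parameters, is of order $K^{-1/2}$. A good numerical value of the constant in Theorem~\ref{thm:approx}, and versions of that theorem and of the lower bound for random processing times, remain open.

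\end{document}
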